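\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\s}{\bm s}
\newcommand{\w}{\bm w}
\newcommand{\z}{\bm z}
\newcommand{\cI}{{\cal I}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cG}{{\cal G}}

\begin{document}

\title{Nonlinearity Removal in Multiview Analysis:\\
A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In post-nonlinear multiview analysis, each view is a linear mixture of shared
and private components, observed through unknown distortions that act channel by
channel. The main theorem of Lyu and Fu asserts that matching two such views
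undoes every distortion up to an affine map, whenever the mixing matrices are
generic and either square or tall. This work gives a simpler proof and corrects
the statement. For square matrices, the case treated in detail in the original
proof, the theorem follows from one identity among four points, with no
derivatives and no system of equations. For tall matrices the theorem is false as
stated, so it cannot be proved in its printed generality. We prove it by a short
dimension count under two inequalities on the numbers of channels, and we show
that it fails whenever either inequality is violated. Our proof therefore covers
every choice of dimensions for which the theorem is true. The distortions and the
learned functions need only be continuous and invertible.
\end{abstract}

\begin{IEEEkeywords}
Multiview analysis, identifiability, post-nonlinear mixtures, functional
equations, ridge functions
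\end{IEEEkeywords}

\section{Introduction}

Many data sets record the same entities through several groups of sensors, or
\emph{views}, and one wishes to recover what the views have in common. When each
view is a linear mixture of shared and private components, \emph{canonical
correlation analysis} (CCA) \cite{hotelling} recovers the shared components up to
a nonsingular matrix, however strong the private ones are \cite{ibrahim}. Real
sensors also distort what they measure. The \emph{post-nonlinear} (PNL) model
\cite{taleb} accounts for this by passing each channel of a linear mixture through
its own unknown invertible function.

Lyu and Fu \cite{lyufu} combined these two models. Their main result
\cite[Theorem~2]{lyufu} says that any channel-wise transformations that allow the
two views to be matched must cancel the distortions, which brings the problem back
to linear CCA. The proof differentiates the matching equation twice, assembles the
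mixed partial derivatives into a linear system, and factors the matrix of that
system. It is carried out for square mixing matrices. Tall matrices are referred
to the square case by a brief reduction, which turns out to be invalid.

Two questions arise. Can the cancellation be seen directly? And for which numbers
of channels does it actually take place?

\smallskip
\noindent{\bf Contributions} We answer both questions.

\noindent$\bullet$ {\bf A Four-Point Proof.} In the square case, evaluating the
matched output at the corners of a parallelogram shows at once that each channel
is affine (Theorem~\ref{thm:square}).

\noindent$\bullet$ {\bf A Dimension Count for the General Case.} We prove the
theorem for square and tall matrices together, under an explicit condition on the
dimensions (Theorem~\ref{thm:main}). The only property of random matrices that we
use comes from the fact that squares span the quadratic forms.

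\noindent$\bullet$ {\bf Necessity of the Condition.} We give a small counterexample
to the printed statement (Proposition~\ref{prop:cubic}), and we show that the
statement fails for all dimensions that our condition excludes
(Theorem~\ref{thm:converse}). Neither result is used in the two proofs above.

\smallskip
\noindent{\bf Notation} Vectors and matrices are set in bold. We write $\bm e_i$
for the $i$th unit vector, $\A^\dagger$ for the pseudo-inverse of $\A$, and
$t^+=\max\{t,0\}$. A matrix is \emph{dense} if none of its entries is zero.

\section{Background}

\subsection{The Post-Nonlinear Multiview Model}

The two views in \cite{lyufu} are
\begin{equation}\label{eq:model}
\bm y^{(q)}=\bm g^{(q)}\big(\A^{(q)}\z^{(q)}\big),\qquad
\z^{(q)}=(\s,\bm c^{(q)}),\qquad q=1,2.
\end{equation}
Here $\s\in\mathbb R^K$, with $K\ge1$, is shared and has zero mean, and
$\bm c^{(q)}\in\mathbb R^{R_q}$ is private to view $q$. The mixing matrix
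$\A^{(q)}$ has size $M_q\times(K+R_q)$, and $M_q\ge K+R_q$ throughout. The map
$\bm g^{(q)}$ applies a continuous invertible scalar function to each of the $M_q$
channels.

The latent components are assumed to be \emph{ubiquitously unanchored}: each can
range over its own open interval whatever values the others take. In other words,
the domain $\Omega$ of $\w=(\s,\bm c^{(1)},\bm c^{(2)})$ is a product of nonempty
open intervals, bounded or not.

\subsection{The Criterion and the Original Statement}

The learner seeks matrices $\B^{(q)}\in\mathbb R^{K\times M_q}$ and maps
$\bm f^{(q)}$, again channel-wise, continuous and invertible, such that
\begin{subequations}\label{eq:criterion}
\begin{align}
&\B^{(1)}\bm f^{(1)}(\bm y^{(1)})=\B^{(2)}\bm f^{(2)}(\bm y^{(2)})
\quad\text{for all }\w\in\Omega,\label{eq:match}\\
&\mathbb E\Big[\B^{(q)}\bm f^{(q)}(\bm y^{(q)})\,
\bm f^{(q)}(\bm y^{(q)})^\top(\B^{(q)})^\top\Big]=\bm I,\quad q=1,2.
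\label{eq:white}
\end{align}
\end{subequations}
Theorem~2 of \cite{lyufu} asserts the following for all $M_q\ge K+R_q$.

\begin{quote}
{\bf (NR)} Under the model \eqref{eq:model}, let the mixing matrices be drawn from
any absolutely continuous distributions. Then, almost surely, in every solution of
\eqref{eq:criterion} with dense $\B^{(1)}$ and $\B^{(2)}$, each composition
$f_i^{(q)}\circ g_i^{(q)}$ is affine with nonzero slope.
\end{quote}

We take the two draws to be independent or, more generally, to have a joint
density. ``Affine'' refers to the interval of inputs that the channel receives,
since \eqref{eq:criterion} says nothing about other inputs. The proof in
\cite{lyufu} also uses second derivatives of the compositions. We do not assume
that these exist.

\section{Proposed Approach}

\subsection{A Single Functional Equation}

Label the channels of the two views by disjoint sets $\cI_1$ and $\cI_2$. For a
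channel $m$, let $x_m(\w)$ be its input, that is, the corresponding entry of
$\A^{(q)}\z^{(q)}$. Thus $x_m$ is a linear form in $\w$. Let $h_m=f_m\circ g_m$,
and let $\bm b_m$ be the corresponding column of $[\B^{(1)},-\B^{(2)}]$. Then
\eqref{eq:match} reads
\begin{equation}\label{eq:ridge}
\sum_{m\in\cI_1\cup\cI_2}\bm b_m\,h_m\big(x_m(\w)\big)=\bm 0,\qquad \w\in\Omega .
\end{equation}
To prove (NR), we use \eqref{eq:white} only through its consequence
${\rm rank}\,\B^{(q)}=K$, and density only through $\bm b_m\ne\bm 0$. Since $h_m$
is injective, its slope is nonzero as soon as it is known to be affine.

\subsection{Nonlinearity Removal}

We begin with square matrices. Here the input of a given channel can be raised by
$t$ in two ways. One way leaves all the other channels of the view fixed. The
other moves only a private component, and so leaves the matched output fixed.
Comparing the two gives the following result.

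\begin{Theorem}[The Square Case]\label{thm:square}
Suppose that $\A^{(q)}$ is square and nonsingular, that $R_q\ge1$, and that column
$K+1$ of $\A^{(q)}$ has no zero entry. If \eqref{eq:match} holds, then $h_m$ is
affine for every $m\in\cI_q$ with $\bm b_m\neq\bm 0$. In particular, (NR) holds
when $M_q=K+R_q$ and $R_q\ge 1$ for $q=1,2$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:square}.
\end{IEEEproof}

For a tall matrix, \cite{lyufu} proposes to split the channels into groups of size
$K+R_q$ and to apply the square case to each group. However, \eqref{eq:match}
constrains only the sum over all the channels, and the sum over one group may well
depend on the private components. The next example shows that this gap cannot be
closed.

\begin{Prop}\label{prop:cubic}
Statement (NR) is false for $K=R_1=R_2=1$ and $M_1=M_2=4$.
\end{Prop}
\begin{IEEEproof}
Let $\w$ be uniform on $(-1,1)^3$, and take $g_m(t)=t$ and $f_m(t)=t^3$. By the
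Vandermonde determinant, the cubes of any four pairwise non-proportional linear
forms in two variables are a basis of the cubic forms. Almost surely, $s$ and the
four inputs of view $q$ are pairwise non-proportional. Hence
$s^3=\sum_{m\in\cI_q}\lambda_mx_m^3$ with every $\lambda_m\ne0$. Take
$\B^{(q)}=\sqrt7\,(\lambda_m)_{m\in\cI_q}$. Both views then output $\sqrt7\,s^3$,
which has mean zero and variance one. This is a dense solution of
\eqref{eq:criterion} in which no $h_m$ is affine.
\end{IEEEproof}

The obstruction is a linear dependence among powers of the inputs, and it turns out
that the squares decide the matter. Let $\cW_q$ be the space of quadratic forms in
$\z^{(q)}$, and put
\[
T_q=\dim\cW_q=\frac{(K+R_q)(K+R_q+1)}2,\qquad \delta_q=T_q-M_q .
\]
Since $\cW_1\cap\cW_2$ consists of the quadratic forms in $\s$,
\begin{equation}\label{eq:dim}
\dim(\cW_1+\cW_2)=T_1+T_2-\frac{K(K+1)}2 .
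\end{equation}
A \emph{relation} is a vector $\bm\lambda$ such that $\sum_m\lambda_mx_m^2=0$
identically. Its \emph{support} is $\{m:\lambda_m\ne0\}$.

\begin{Lemma}\label{lem:span}
Almost surely, every relation has the following property: if its support $\cS$
meets $\cI_q$, then ${\rm span}\{x_j^2:j\in\cS\}$ contains $\cW_q$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:span}.
\end{IEEEproof}

Thus a nonzero relation must involve many channels. On the other hand, a channel
that is not affine produces a relation that omits $K-1$ channels of its view.
Counting dimensions gives the main result.

\begin{Theorem}[Nonlinearity Removal]\label{thm:main}
Statement (NR) holds if
\begin{subequations}\label{eq:cond}
\begin{align}
&\delta_1>-K,\qquad \delta_2>-K,\label{eq:condA}\\
&\delta_1^++\delta_2^+>\frac{K(K-1)}2.\label{eq:condB}
\end{align}
\end{subequations}
\end{Theorem}
\begin{IEEEproof}
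See Appendix~\ref{app:main}.
\end{IEEEproof}

A square view with $R_q\ge1$ has $\delta_q=\binom{K+R_q}{2}>\binom K2$, so
\eqref{eq:cond} includes the square case. No further dimensions can be added.

\begin{Theorem}[Necessity]\label{thm:converse}
If \eqref{eq:cond} is violated, then (NR) is false. It remains false if the matched
outputs are also required to have zero mean.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

For example, take $K=2$ and $R_1=R_2=3$, as in the first simulation of
\cite{lyufu}, and let $M_1=M_2=M\ge5$. The original proof of (NR) covers $M=5$, and
\cite[Theorem~3]{lyufu} covers $M\le6$. By Theorems~\ref{thm:main} and
\ref{thm:converse}, (NR) holds exactly when $M\le14$.

The recovery of the shared components \cite[Corollary~1]{lyufu} follows throughout
the corrected range.

\begin{Corollary}[Subspace Identifiability]
Under \eqref{eq:cond}, almost surely, every dense solution of \eqref{eq:criterion}
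with zero-mean outputs satisfies $\B^{(q)}\bm f^{(q)}(\bm y^{(q)})=\bm\Theta\s$ for
$q=1,2$, where $\bm\Theta$ is nonsingular.
\end{Corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, the two sides of \eqref{eq:match} are affine in
$\z^{(1)}$ and $\z^{(2)}$, respectively. They agree on an open set, so both equal
$\bm\Theta\s+\bm d$. Taking means gives $\bm d=\bm 0$, and then \eqref{eq:white}
forces $\bm\Theta$ to be nonsingular.
\end{IEEEproof}

\subsection{Related Works}

The left side of \eqref{eq:ridge} is a sum of \emph{ridge functions}. Isolating one
term of such a sum by finite differences is a classical device, familiar from the
Darmois--Skitovich theorem \cite{klr} and from the theory of ridge functions
\cite{buhmann,pinkus}. Appendix~\ref{app:square} applies this device together with
Jensen's functional equation \cite{aczel}. Khatri and Rao \cite{khatri} already
bounded the degree of the continuous solutions of such equations by rank conditions
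on products of the directions. The smoothing in Appendix~\ref{app:main} is also
standard.

The closest works are those of Lyu and Fu. The second-order identity
\eqref{eq:taylor}, from which Appendix~\ref{app:main} starts, underlies the proofs
in \cite{lyufu} and in the single-view papers \cite{simplex,subspace}. For tall
systems, these papers prove that a matrix of Hadamard products has full rank by a
Vandermonde specialization, supplemented in \cite{subspace} by a Kruskal-rank
bound. Lemma~\ref{lem:span} replaces that step. That too many channels can destroy
identifiability was observed in \cite{simplex,subspace} for single-view criteria.
We are not aware of an earlier counterexample to (NR), or of an earlier appearance
of \eqref{eq:cond}. Other analyses of nonlinear CCA \cite{iclr,karakasis,han} allow
more general distortions but make assumptions on the latent distribution, and they
do not imply (NR).

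\section{Conclusion}

Nonlinearity removal in the PNL multiview model follows from a four-point identity
when the mixing matrices are square, and from a count of quadratic forms in
general. The statement of \cite{lyufu} holds if and only if the dimensions satisfy
\eqref{eq:cond}.

Like (NR), this characterization concerns all latent domains at once. The
counterexamples of Appendix~\ref{app:converse} use a bounded domain, on which a
quadratic can be monotone. If the latent components are required to range over the
whole space, more channels may be admissible, and we leave that threshold open.

\appendices

\section{Proof of Theorem~\ref{thm:square}}\label{app:square}

Write $\A=\A^{(q)}$ and $\z=\z^{(q)}$, and let
$\bm F(\z)=\sum_{j\in\cI_q}\bm b_jh_j(x_j)$. By \eqref{eq:ridge}, $\bm F$ does not
depend on $\bm c^{(q)}$. Put
\[
\bm u=\A^{-1}\bm e_m,\qquad \bm v=\bm e_{K+1}/A_{m,K+1}.
\]
Each of the steps $t\bm u$ and $t\bm v$ raises $x_m$ by $t$. The first changes no
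other input of the view, and the second does not change $\bm F$. Hence, for
$x=x_m(\z)$ and small $t$,
\begin{align*}
\bm b_m\,[h_m(x+t)-h_m(x)]
&=\bm F(\z+t\bm u)-\bm F(\z)\\
&=\bm F(\z-t\bm v+t\bm u)-\bm F(\z-t\bm v)
=\bm b_m\,[h_m(x)-h_m(x-t)].
\end{align*}
Since $\bm b_m\neq\bm 0$, the function $h_m$ preserves midpoints on a neighborhood
of each point of the interval $x_m(\Omega)$. By bisection and continuity it is
affine on that neighborhood, and therefore on the whole interval. The last claim of
the theorem follows because the hypotheses on $\A$ hold almost surely.

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}

Fix a channel $m\in\cI_q$, a set ${\cal J}$ of other channels, and all rows of the
mixing matrices except row $m$. Let $\cU={\rm span}\{x_j^2:j\in{\cal J}\}$. If
$\cW_q\not\subseteq\cU$, some linear functional $\psi$ vanishes on $\cU$ but not on
$\cW_q$. Squares span $\cW_q$, because $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$. So
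$\psi(x_m^2)$ is a nonzero polynomial in the entries of row $m$, and $x_m^2\in\cU$
only for a null set of rows.

By Fubini's theorem, almost surely, $x_m^2\in\cU$ implies $\cW_q\subseteq\cU$ for
each of the finitely many pairs $(m,{\cal J})$. Apply this with $m\in\cS\cap\cI_q$
and ${\cal J}=\cS\setminus\{m\}$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix mixing matrices that have no zero row and satisfy Lemma~\ref{lem:span}. By
\eqref{eq:condB}, we may number the views so that $\delta_1>0$.

Suppose first that the $h_m$ are smooth. Fix $\w\in\Omega$, put
$\kappa_j=h_j''(x_j(\w))$, and call channel $j$ \emph{curved} if $\kappa_j\ne0$. The
second-order Taylor term of \eqref{eq:ridge} at $\w$ vanishes:
\begin{equation}\label{eq:taylor}
\sum_j\kappa_j\,\bm b_j\,x_j^2=\bm 0 .
\end{equation}

Assume that some $m\in\cI_q$ is curved. Since $\bm b_m\ne\bm 0$ and
${\rm rank}\,\B^{(q)}=K$, there are $K-1$ other columns from view $q$ that complete
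$\bm b_m$ to a basis of $\mathbb R^K$. Take the inner product of \eqref{eq:taylor}
with a vector orthogonal to these columns but not to $\bm b_m$. The result is a
relation whose support $\cS$ consists of curved channels, contains $m$, and contains
at most $M_q-K$ other channels of view $q$. Let $\cU={\rm span}\{x_j^2:j\in\cS\}$.
Because of the relation, $x_m^2$ can be dropped from this spanning set.

If $\cS\subseteq\cI_q$, Lemma~\ref{lem:span} gives $T_q\le\dim\cU\le M_q-K$, contrary
to \eqref{eq:condA}. So $\cS$ meets both views. In particular, view~1 has a curved
channel, and we may take $q=1$ from the outset. Now Lemma~\ref{lem:span} and
\eqref{eq:dim} give
\[
T_1+T_2-\frac{K(K+1)}2\;\le\;\dim\cU\;\le\;(M_1-K)+\min\{M_2,T_2\}.
\]
This says that $\delta_1+\delta_2^+\le K(K-1)/2$, contrary to \eqref{eq:condB}. So no
channel is curved at any $\w$, and every $h_m$ is affine.

Now let the $h_m$ be merely continuous. Take an open ball $\Omega'$ whose closure
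lies in $\Omega$, and a smooth probability density $\rho$ supported close enough to
the origin. The functions
\[
\widetilde h_m(t)=\int h_m\big(t+x_m(\bm u)\big)\rho(\bm u)\,d\bm u
\]
are smooth on $x_m(\Omega')$, and they satisfy \eqref{eq:ridge} on $\Omega'$ with the
same $\bm b_m$. The argument above used nothing else about the functions, so each
$\widetilde h_m$ is affine on $x_m(\Omega')$. As the support of $\rho$ shrinks,
$\widetilde h_m\to h_m$ pointwise. Thus $h_m$ is locally affine, and hence affine, on
the interval $x_m(\Omega)$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $\w$ be uniform on $\Omega=(-1,1)^{K+R_1+R_2}$, and let every $g_m$ be the
identity, so that $f_m=h_m$. We construct a dense, zero-mean, non-affine solution for
a set of pairs $(\A^{(1)},\A^{(2)})$ of positive Lebesgue measure. This refutes (NR)
for Gaussian mixing matrices. We discard the null set on which some row is zero or
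Lemma~\ref{lem:span} fails, and we use three observations.

\begin{enumerate}
\item[(i)] It suffices to find nonzero $\bm b_m$ and continuous invertible $h_m$, not
all affine, such that the sum in \eqref{eq:ridge} is constant and the entries of
$\bm F=\sum_{m\in\cI_1}\bm b_mh_m(x_m)$ are linearly independent modulo constants.
Indeed, subtracting from each $h_m$ the mean of $h_m(x_m)$ gives \eqref{eq:ridge} and
zero-mean outputs. The covariance $\bm\Sigma$ of $\bm F$ is nonsingular. Replacing
each $\bm b_m$ by $\bm O\bm\Sigma^{-1/2}\bm b_m$, for a generic orthogonal matrix
$\bm O$, gives \eqref{eq:white} and density.

\item[(ii)] Given any numbers $\alpha_m$, let $\w_0$ be a large multiple of a vector
at which no $x_m$ vanishes. Then
\begin{equation}\label{eq:quad}
h_m(t)=\big(t+x_m(\w_0)+\alpha_m\big)^2
\end{equation}
has nonzero derivative on the closure of the bounded interval $x_m(\Omega)$. It
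therefore extends from that interval to a smooth bijection of $\mathbb R$. Note that
$h_m(x_m(\w))=(x_m(\w+\w_0)+\alpha_m)^2$.

\item[(iii)] If the support $\cS$ of a relation meets $\cI_q$, then by
Lemma~\ref{lem:span} every $m\in\cI_q$ has a nonzero coefficient in some relation
supported in $\cS\cup\{m\}$.
\end{enumerate}

\subsection{The Case Where \eqref{eq:condB} Fails}

By Lemma~\ref{lem:span}, the squares from view $q$ are either independent or span
$\cW_q$. Their span $\cU_q$ thus has dimension $T_q-\delta_q^+$, and \eqref{eq:dim}
gives
\[
\dim(\cU_1\cap\cU_2)\ge\frac{K(K+1)}2-\delta_1^+-\delta_2^+\ge K .
\]
The map $\bm\lambda\mapsto\sum_{m\in\cI_1}\lambda_mx_m^2$ sends the space of relations
onto $\cU_1\cap\cU_2$. In particular, the support of some relation meets both views,
so by (iii) no coordinate vanishes on all relations. Hence $K$ generic relations have
no zero entries and have linearly independent images $Q_1,\ldots,Q_K$.

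Use these relations as the rows of the matrix with columns $\bm b_m$, and use
\eqref{eq:quad} with all $\alpha_m=0$. Then \eqref{eq:ridge} holds and
$F_k(\w)=Q_k(\w+\w_0)$, so (i) applies.

\subsection{The Case Where \eqref{eq:condA} Fails}

Say that $M_1\ge T_1+K$. It is enough to find nonzero $\bm b_m$ and numbers
$\alpha_m$, for $m\in\cI_1$, such that
\begin{equation}\label{eq:goal}
\sum_{m\in\cI_1}\bm b_mx_m^2=\bm 0,\qquad
\sum_{m\in\cI_1}\alpha_m\bm b_mx_m=\bm\Theta\s,\qquad \det\bm\Theta\ne0 .
\end{equation}
For then \eqref{eq:quad} gives $\bm F=2\bm\Theta\s+\text{const}$. In view~2 we take
$h_m(t)=t$ and $\B^{(2)}=[2\bm\Theta,\bm 0](\A^{(2)})^\dagger$. Almost surely
$\A^{(2)}$ has full column rank, so this view outputs $2\bm\Theta\s$. Also, $\B^{(2)}$
almost surely has no zero column, because each entry in the first row of
$(\A^{(2)})^\dagger$ is a rational function of $\A^{(2)}$ that is nonzero at a suitable
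row permutation of $[\bm I,\bm 0]^\top$. So (i) applies.

We first solve \eqref{eq:goal} for one special $\A^{(1)}$, allowing some $\bm b_m$ to
vanish. Write $\z=\z^{(1)}=(\s,\bm c)$, $R=R_1$ and $\sigma=c_1+\cdots+c_R$. Let $T_1$
of the channels have the inputs $z_i$ and $z_i+z_j$ ($i<j$). Their squares are a basis
of $\cW_1$, and we call them the basis channels. Let $K$ further channels have the
inputs $s_k-\sigma$, and let any remaining inputs be arbitrary.

Let $\cG_k$ consist of the further channel $s_k-\sigma$ and the basis channels
$s_k+c_1,\ldots,s_k+c_R$. These groups are disjoint, and
\[
\sum_{m\in\cG_k}x_m=(R+1)s_k,\qquad
\sum_{m\in\cG_k}x_m^2=(R+1)s_k^2+\sigma^2+\sum_{r=1}^Rc_r^2 .
\]
The last form is a combination of the squares of the basis channels $s_k$, $c_r$ and
$c_r+c_{r'}$, which lie in no group. So there is a relation within view~1 with
coefficients one on $\cG_k$ and zero on the other groups. Take it as row $k$ of
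$\B^{(1)}$, and let $\bm\alpha$ be the indicator of $\cG_1\cup\cdots\cup\cG_K$. Then
\eqref{eq:goal} holds with $\bm\Theta=(R+1)\bm I$.

It remains to perturb this solution. Consider the linear map that sends $\bm\alpha$ to
the $KR$ coefficients of $\bm c$ in $\sum_m\alpha_m\bm b_mx_m$. It is onto, since the
entry of $\bm\alpha$ at the channel $s_k+c_r$ changes exactly one of these
coefficients, that of $c_r$ in row $k$. The orthogonal projector onto the kernel of a
surjective linear map depends continuously on the map. Hence the last two conditions
in \eqref{eq:goal} can be met, by a nearby $\bm\alpha$, for every pair
$(\A^{(1)},\B^{(1)})$ in a neighborhood of the special pair.

Now let $\A^{(1)}$ be close to the special matrix. Keep the $\bm b_m$ of the non-basis
channels, and solve the first condition in \eqref{eq:goal} for those of the basis
channels. The solution depends continuously on $\A^{(1)}$. Finally, by (iii), adding a
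small generic relation within view~1 to the first row of $\B^{(1)}$ makes every
$\bm b_m$ nonzero. This yields \eqref{eq:goal} for almost every $\A^{(1)}$ in an open
set, and completes the proof.

\begin{thebibliography}{99}

\bibitem{hotelling}
H.~Hotelling, ``Relations between two sets of variates,'' \emph{Biometrika}, vol.~28,
pp.~321--377, 1936.

\bibitem{ibrahim}
M.~S. Ibrahim and N.~D. Sidiropoulos, ``Cell-edge interferometry: Reliable detection of
unknown cell-edge users via canonical correlation analysis,'' in \emph{Proc. IEEE
SPAWC}, 2019.

\bibitem{taleb}
A.~Taleb and C.~Jutten, ``Source separation in post-nonlinear mixtures,'' \emph{IEEE
Trans. Signal Process.}, vol.~47, no.~10, pp.~2807--2820, 1999.

\bibitem{lyufu}
Q.~Lyu and X.~Fu, ``Nonlinear multiview analysis: Identifiability and neural
network-assisted implementation,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020;
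arXiv:1909.09177.

\bibitem{klr}
A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao, \emph{Characterization Problems in
Mathematical Statistics}. Wiley, 1973.

\bibitem{buhmann}
M.~D. Buhmann and A.~Pinkus, ``Identifying linear combinations of ridge functions,''
\emph{Adv. Appl. Math.}, vol.~22, pp.~103--118, 1999.

\bibitem{pinkus}
A.~Pinkus, \emph{Ridge Functions}. Cambridge University Press, 2015.

\bibitem{aczel}
J.~Acz\'el, \emph{Lectures on Functional Equations and Their Applications}. Academic
Press, 1966.

\bibitem{khatri}
C.~G. Khatri and C.~R. Rao, ``Solutions to some functional equations and their
applications to characterization of probability distributions,'' \emph{Sankhy\=a,
Ser.~A}, vol.~30, no.~2, pp.~167--180, 1968.

\bibitem{simplex}
Q.~Lyu and X.~Fu, ``Identifiability-guaranteed simplex-structured post-nonlinear mixture
learning via autoencoder,'' arXiv:2106.09070, 2021.

\bibitem{subspace}
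Q.~Lyu and X.~Fu, ``Provable subspace identification under post-nonlinear mixtures,'' in
\emph{Proc. NeurIPS}, 2022; arXiv:2210.07532.

\bibitem{iclr}
Q.~Lyu, X.~Fu, W.~Wang, and S.~Lu, ``Understanding latent correlation-based multiview
learning and self-supervision: An identifiability perspective,'' in \emph{Proc. ICLR},
2022; arXiv:2106.07115.

\bibitem{karakasis}
P.~A. Karakasis and N.~D. Sidiropoulos, ``Revisiting deep generalized canonical
correlation analysis,'' arXiv:2312.13455, 2023.

\bibitem{han}
Z.~Han, S.~Matthes, and H.~Shen, ``Provable subspace identification of nonlinear
multi-view CCA,'' in \emph{Proc. UAI}, PMLR vol.~337, pp.~1947--1982, 2026;
arXiv:2602.23785.

\end{thebibliography}

\end{document}
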